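# Sharp spectral robustness for mediated and time-varying treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary treatments, Singh, Xu and Gretton obtain efficient estimators of mediated and two-period effects when four nuisance functions are smoother than their reproducing kernel Hilbert spaces and a spectral inequality holds. We determine how far these conditions can be relaxed. We assume bounded outcomes, overlap, source conditions with exponents in $(0,1]$, and polynomial eigenvalue decay, which we also impose on the square of the covariate kernel. These parameters define an explicit number $\beta$. If $\beta>1$, efficient estimation is possible. If $\beta<1$, then for exponentiated quadratic kernels in unrestricted dimension no estimator improves polynomially on $n^{-\beta/2}$. That exponent is attained when the two decay parameters coincide. The smoothness exponents of the regression and of the conditional embedding multiply. Moreover, mediation can be polynomially easier than the two-period problem with the same parameters.

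## 1 Introduction

Pearl's mediation formula and Robins' two-period g-formula both integrate an outcome regression $\gamma_0$ against the conditional distribution of an intermediate variable. Singh, Xu and Gretton (2021), henceforth SXG, represent that distribution by its embedding $\mu$ in a reproducing kernel Hilbert space (RKHS). For binary treatments they add two propensity scores, $\pi_0$ and $\rho_0$. They prove efficiency when all four objects have smoothness $c\in(1,2]$ and

$$
\min\left(\frac{c_\gamma-1}{c_\gamma+1/b_\gamma},\frac{c_\mu-1}{c_\mu+1/b_\mu}\right)+\frac{c_\pi}{c_\pi+1/b_\pi}>1, \tag{1}
$$

where each $b$ is a rate of eigenvalue decay. They call this trade-off double spectral robustness.

Which trade-off is actually necessary? The usual theory of doubly robust functionals does not say, because smoothness of an embedding is an unusual assumption. It controls the conditional means of functions in the RKHS only. Once $\gamma_0$ leaves the RKHS, the value of a smooth embedding depends on how far outside $\gamma_0$ lies.

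We answer the question in terms of the function

$$
e_b(s,t)=(s+t)\max\left\{1,\frac{b}{1+b\min(s,t)}\right\}.
$$

Let $b$ be the decay rate for the joint kernel, and let $b_1\ge b$ be the rate for the covariate kernel and its square. For smoothness exponents in $(0,1]$, put

$$
\beta=\min\{e_b(c_\gamma,c_\rho),\ e_{b_1}(c_\gamma c_\mu,c_\pi^*)\},\qquad
c_\pi^*=\begin{cases}\max(c_\pi,c_\rho c_\mu)&\text{for mediation},\\ c_\pi&\text{for two periods}.\end{cases} \tag{2}
$$

We prove three results.

First, efficient estimation is possible when $\beta>1$. This covers the whole range considered by SXG, without (1), and many models in which no nuisance belongs to its RKHS.

Second, when $\beta<1$, no estimator has a rate polynomially faster than $n^{-\beta/2}$. This lower bound uses the exponentiated quadratic kernel with no restriction on dimension. It therefore limits every guarantee that depends only on the spectral parameters.

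Third, when $b=b_1$ and $\beta\le1$, we attain the rate $n^{-\beta/2+o(1)}$.

## 2 Related work

The influence functions are due to Scharfstein, Rotnitzky and Robins (1999) and Tchetgen Tchetgen and Shpitser (2012). Debiased machine learning (Chernozhukov et al., 2018) combines them with nuisance rates. For misspecified kernel models, such rates are given by Fischer and Steinwart (2020) and Li et al. (2022). Even with optimal rates, a pair of nuisances with smoothness $(s,t)$ and decay $b$ must then satisfy $b^2st>1$.

In one-period Hölder models, higher order influence functions reach a threshold that reads $b(s+t)>1$ in spectral notation (Robins et al., 2008, 2009; Liu et al., 2017). For outcome regressions in a Donsker class or an RKHS, see Hirshberg and Wager (2021) and Mou et al. (2023). Bonvini et al. (2024) study models defined partly by nuisance error rates. Gu et al. (2026) and Hu and Simchi-Levi (2026) separate the approximation and stochastic errors of black-box learners. To our knowledge, none of these works gives a minimax rate under a source condition on a conditional embedding.

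We borrow several techniques.

- Recursive regression is from Bang and Robins (2005), and undersmoothing on separate folds is from Newey and Robins (2018).
- Treating points of high leverage separately is related to Forster and Warmuth (2002) and Jun, Cutkosky and Orabona (2019).
- Our balancing rule combines the Rademacher potential of Cover (1965) and Rakhlin, Shamir and Sridharan (2012) with defensive forecasting (Vovk, Takemura and Shafer, 2005).
- The lower bound matches moments of Poisson mixtures, as in Wu and Yang (2016) and, for treatment effects with discrete covariates, Zeng et al. (2024). Kong and Valiant (2018) also exploit an unknown design to hide a quadratic functional.

## 3 RKHS assumptions

### 3.1 Estimands

We observe $n$ independent copies of $O=(X,S_1,M,S_2,Y)$ and write $W=(M,X)$. There are two settings.

- **Mediation (ME).** The treatment $D$ is binary, $d\ne d'$, $S_1=1_{D=d}$ and $S_2=1_{D=d'}=1-S_1$. Let $\rho_0(W)=\mathrm{pr}(S_2=1|W)$ and $\zeta_0=1/\rho_0-1$.
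- **Two periods (GF).** Here $(X,M)=(X_1,X_2)$, $S_1=1_{D_1=d_1}$ and $S_2=S_11_{D_2=d_2}$. Let $\rho_0(W)=\mathrm{pr}(S_2=1|S_1=1,W)$ and $\zeta_0=1/\rho_0$.

In both settings, let $\pi_0(X)=\mathrm{pr}(S_1=1|X)$, $\alpha_0=1/\pi_0$, and

$$
\gamma_0(W)=E(Y|S_2=1,W),\qquad \omega_0(X)=E\{\gamma_0(W)|S_1=1,X\},\qquad \theta_0=E\,\omega_0(X).
$$

Under the identifying assumptions of SXG, $\theta_0$ is their $\theta_0^{ME}(d,d')$ or $\theta_0^{GF}(d_1,d_2)$. Its efficient influence function in the nonparametric model is $\psi_0-\theta_0$, where

$$
\psi_0=\omega_0+\alpha_0\{S_1(\gamma_0-\omega_0)+S_2\zeta_0(Y-\gamma_0)\}.
$$

### 3.2 Smoothness and effective dimension

Let $(\eta_j,\varphi_j)$ be the nonzero spectrum of a kernel's integral operator. The space $\mathcal H^c$ has squared norm $\sum_jf_j^2/\eta_j^c$ at $f=\sum_jf_j\varphi_j$. For functions of $X$ we use the law of $X$. For functions of $W$ we use the law of $W$ given $S_1=1$. The corresponding $\mathbb L^2$ norms are written $\|\cdot\|$.

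Let $\mathcal H=\mathcal H_{\mathcal M}\otimes\mathcal H_{\mathcal X}$ and $\mu_j(x)=E\{\phi(M)|S_j=1,X=x\}$, where $\phi$ denotes a feature map.

**Assumption 3.1 (Regularity).** The kernels $k_{\mathcal M},k_{\mathcal X}$ are continuous on Polish spaces and bounded by one. Moreover $|Y|\le1$ and $\pi_0,\rho_0\in[\epsilon,1-\epsilon]$.

**Assumption 3.2 (Smoothness).** For $c_\gamma,c_\rho,c_\pi,c_\mu\in(0,1]$, the norms of

$$
\gamma_0\in\mathcal H^{c_\gamma},\qquad\rho_0\in\mathcal H^{c_\rho},\qquad\pi_0\in\mathcal H_{\mathcal X}^{c_\pi},\qquad\mu_j\in\mathcal H_{\mathcal M}\otimes\mathcal H_{\mathcal X}^{c_\mu}
$$

are at most $R$. Here $j=1$ for GF and $j=1,2$ for ME.

**Assumption 3.3 (Effective dimension).** For $1\le b\le b_1$, the eigenvalues of $k_{\mathcal M}k_{\mathcal X}$ satisfy $\eta_j\le Rj^{-b}$. Those of $k_{\mathcal X}$ and of its pointwise square $k_{\mathcal X}^2$ satisfy $\eta_j\le Rj^{-b_1}$.

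Write $\mathcal P$ for the resulting model. The condition on $\mu_j$ is the Hilbert–Schmidt source condition of SXG. The condition on $k_{\mathcal X}^2$ is additional. It is automatic when $b_1=1$ and $R\ge1$. For Matérn kernels it follows, with a larger $R$, from the condition on $k_{\mathcal X}$.

Constants $C$ depend only on $\epsilon$, $R$ and the exponents. By overlap, the laws of $W$ given $S_1=1$ and given $S_2=1$ have mutually bounded density ratios. The same holds for the marginal and conditional laws of $X$, and in ME for the marginal law of $W$. We change between these measures without comment.

## 4 Smoothness of sequential integrals

Say that $f$ has *exponent $s$ for the kernel $k$* if

$$
\inf_{g\in\mathcal H_k}\left(\|f-g\|^2+\lambda\|g\|_{\mathcal H_k}^2\right)\le C\lambda^s\qquad\text{for all }\lambda>0. \tag{3}
$$

A source condition of order $s\le1$ implies (3): keep the terms with $\eta_j\ge\lambda$. The same argument applies to Hilbert-valued functions. A bounded function with exponent $s$ also has every smaller positive exponent.

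**Proposition 4.1 (Exponents multiply).** Suppose Assumptions 3.1 and 3.2 hold, with $j$ as in the latter, and $f$ has exponent $c$ for $k_{\mathcal M}k_{\mathcal X}$. Then $F(x)=E\{f(W)|S_j=1,X=x\}$ has exponent $cc_\mu$ for $k_{\mathcal X}^2$.

*Proof.* Put $\lambda'=\lambda^{c_\mu}$. Choose $g,\nu\in\mathcal H_{\mathcal M}\otimes\mathcal H_{\mathcal X}$ with

$$
\|f-g\|^2+\lambda'\|g\|_{\mathcal H}^2\le C\lambda'^c,\qquad \|\mu_j-\nu\|^2+\lambda\|\nu\|_{\mathcal H}^2\le C\lambda'.
$$

In an orthonormal basis of $\mathcal H_{\mathcal M}$, let $G(x)=\langle g(\cdot,x),\nu(x)\rangle=\sum_lg_l(x)\nu_l(x)$. Each product $g_l\nu_l$ has norm at most $\|g_l\|_{\mathcal H_{\mathcal X}}\|\nu_l\|_{\mathcal H_{\mathcal X}}$ in the RKHS of $k_{\mathcal X}^2$. By Cauchy–Schwarz,

$$
\lambda\|G\|_{k_{\mathcal X}^2}^2\le\lambda\|g\|_{\mathcal H}^2\|\nu\|_{\mathcal H}^2\le C\lambda'^c.
$$

Also $\|F-G\|\le C\|f-g\|+\|g\|_{\mathcal H}\|\mu_j-\nu\|\le C\lambda'^{c/2}$. ∎

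In particular, $\omega_0$ has exponent $c_\gamma c_\mu$. In mediation the embedding also constrains the propensity score, through the bridge sampling identity of Meng and Wong (1996).

**Proposition 4.2 (Inherited smoothness).** In ME, under Assumptions 3.1 and 3.2,

$$
\alpha_0=1+f_1/f_2,\qquad f_1=E(\rho_0|S_1=1,X),\qquad f_2=E(1-\rho_0|S_2=1,X).
$$

Both $f_1$ and $f_2$ lie in $[\epsilon,1-\epsilon]$ and have exponent $c_\rho c_\mu$ for $k_{\mathcal X}^2$.

*Proof.* Both $\pi_0f_1$ and $(1-\pi_0)f_2$ equal $E\{\rho_0(1-\rho_0)|X\}$. Apply Proposition 4.1 for the exponents, noting that $f_2=1-E(\rho_0|S_2=1,X)$ involves the constant function. To see that this causes no loss, we adopt the following convention. ∎

**Convention on constants.** From here on, including in Proposition 4.2, "exponent for $k_{\mathcal X}^2$" allows an intercept. That is, it refers to $\bar k=(1+k_{\mathcal X}^2)/2$. This rank-one change preserves Proposition 4.1 and the eigenvalue decay, up to constants.

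## 5 Minimax rates

### 5.1 Efficiency and its limit

Let $\beta$ be given by (2). Our estimators may depend on the kernels, $\epsilon$ and the exponents.

**Theorem 5.1 (Semiparametric efficiency).** If $\beta>1$, there is an estimator such that, uniformly over $\mathcal P$,

$$
\hat\theta=\frac1n\sum_{i=1}^n\psi_0(O_i)+o_p(n^{-1/2}).
$$

The variance of $\psi_0$ is consistently estimable, so Wald intervals are asymptotically valid whenever it is positive.

**Theorem 5.2 (Lower bound).** Let $\mathcal M=\mathcal X=\ell^2$, with both kernels equal to $\exp(-\|x-x'\|^2/2)$. Let $\epsilon\le1/4$, and let $R$ exceed a constant depending only on $b_1$. If $\beta<1$, then for every $\delta>0$,

$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \mathrm{pr}\left(|\hat\theta-\theta_0|\ge n^{-\beta/2-\delta}\right)\ge\frac12.
$$

**Theorem 5.3 (Matching rate).** If $b=b_1$ and $\beta\le1$, there is an estimator with $\hat\theta-\theta_0=O_p(n^{-\beta/2+o(1)})$ uniformly over $\mathcal P$.

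*Proof sketch.* At each evaluation point we use the smallest ridge penalty that keeps the leverage slightly below $n$. The resulting error is a small bias plus noise that averages out at nearly the parametric rate. With separate folds, only products of biases matter. When eigenvalue decay helps and the smoother nuisance is a sequential integral, we balance that nuisance with bounded weights chosen sequentially.

For the lower bound, we hide the variation of a Bernoulli mean across more than $n$ cells' worth of resolution, using cells of unknown mass. The two values of $M$ are placed just close enough to make $\mu$ smooth. Their distance then limits the variation of $\gamma_0$, which produces the product $c_\gamma c_\mu$. Appendices A and B give the full proofs.

### 5.2 Interpretation

**Remark 5.1 (Comparison with SXG).** Their assumptions imply ours with every $c$ and both decay rates equal to one. Then $\beta=2$, so an efficient estimator exists without (1). If no eigenvalue decay is assumed, (1) fails throughout their range. In that case, with a common smoothness $c$, we get $\beta=c+c^2$. The threshold is therefore $c=(\sqrt5-1)/2$.

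**Remark 5.2 (The form of spectral robustness).** We have

$$
e_b(s,t)>1\iff s+t>1\quad\text{or}\quad b\max(s,t)>1.
$$

So eigenvalue decay moves the threshold only when it makes one nuisance sufficient by itself. The Hölder threshold $b(s+t)>1$ does not carry over. For example, $b=2$ and $s=t=0.4$ give $b(s+t)=1.6$ but $e_b(s,t)=8/9$.

**Remark 5.3 (Mediation can be easier).** Take $b=b_1=1$, $c_\gamma=c_\rho=1$, $c_\mu=0.6$ and $c_\pi=0.1$. The mediated effect can be estimated efficiently. The two-period effect has worst-case minimax rate $n^{-0.35+o(1)}$, although its influence function has the same form.

## 6 Discussion

Under Assumptions 3.1–3.3, and in the worst case over kernels, $\beta=1$ separates efficient estimation from polynomially slower estimation. We do not settle root-$n$ estimation on that boundary, nor claim a matching rate for every $b<b_1$. The hard distributions have finite supports that grow with $n$, so a specific low-dimensional kernel with a regular design may allow faster rates. Our estimators are built to prove attainability, and we make no claim about their practical performance.

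## A Upper bound proofs

Set

$$
m=\lfloor n/\log^3n\rfloor,\qquad v=\exp\{-(\log n)^{1/2}\},\qquad L=nv.
$$

The symbol $\lesssim$ hides a factor $C(\log n)^C$. *Bounded* means bounded by $C$, and *negligible* means $O(n^{-A})$ for every $A$. Every positive power of $v$ vanishes faster than any inverse power of $\log n$, yet $v=n^{-o(1)}$. We write $|\cdot|$ for the Euclidean norm. All bounds are uniform over $\mathcal P$.

Each regression receives its own fold of $\lfloor n/\log^2n\rfloor$ observations. It uses the first $2m$ of them that belong to the relevant treatment arm; these exist outside a negligible event. There are $O(\log n)$ folds. The remaining $N=n-o(n)$ observations form the evaluation sample, with mean $\mathbb P$ and normalized inner product $\langle\cdot,\cdot\rangle_N$.

For a kernel with decay rate $\bar b$ and covariance operator $T$,

$$
E\operatorname{tr}\hat T(\hat T+\lambda)^{-1}\le\operatorname{tr}T(T+\lambda)^{-1}\le C\lambda^{-1/\bar b} \tag{4}
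$$

for any sample covariance $\hat T$. The first inequality is concavity. The second follows from eigenvalue decay if $\bar b>1$, and from $\operatorname{tr}T\le1$ if $\bar b=1$.

### A.1 Lemmas for regression

We use the following standard consequence of the operator Bernstein inequality (Minsker, 2017), applied to the vectors $(\Sigma+t)^{-1/2}z_i$.

**Lemma A.1 (Covariance concentration).** Let $z_1,\dots,z_l$ be i.i.d. in a separable Hilbert space, with $\|z_i\|^2\le H$, second moment $\Sigma$ and sample second moment $\hat\Sigma$. For $t>0$, with probability at least $1-C(1+H/t)e^{-lt/(CH)}$,

$$
(\Sigma+t)/2\preceq\hat\Sigma+t\preceq2(\Sigma+t).
$$

Taking $t=H\log^2n/l$ shows that, outside a negligible event,

$$
H\lesssim1,\quad\|\Sigma\|\lesssim1/n,\quad l\le n\quad\Longrightarrow\quad\Big\|\sum_iz_i\otimes z_i\Big\|\lesssim1. \tag{5}
$$

**Algorithm A.1 (Local ridge weights).** Given $W_1,\dots,W_{2m}$ i.i.d. from $Q$, put $\phi_i=\phi(W_i)$ and

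$$
\hat T_0=\frac1m\sum_{i\le m}\phi_i\otimes\phi_i,\qquad\hat T=\frac1m\sum_{i\le2m}\phi_i\otimes\phi_i,
$$

$$
h_\lambda(w)=\langle\phi(w),(\hat T_0+\lambda)^{-1}\phi(w)\rangle,\qquad a_i^\lambda(w)=\frac1m\langle\phi(w),(\hat T+\lambda)^{-1}\phi_i\rangle.
$$

Let $G_\lambda=\{h_\lambda\le L\}$. Use the grid $\lambda_j=2^{-j}/L$ for $0\le j\le\log^2n$; note that $G_{\lambda_0}$ is the whole space. Set $a(w)=a^\lambda(w)$ for the smallest grid value $\lambda$ with $w\in G_\lambda$.

**Lemma A.2 (Weights).** There is an event $\mathcal E$, determined by the $W_i$ and with negligible complement, on which

$$
\sup_w|a(w)|^2\lesssim v,\qquad\|a^\top y\|^2\lesssim|y|^2/n\quad\text{for all }y\in\mathbb R^{2m}. \tag{6}
$$

The same bounds hold for each $1_{G_\lambda}a^\lambda$. If $f$ has exponent $s$ and $\mathbf f=\{f(W_i)\}_i$, then for each grid value,

$$
E1_{\mathcal E}\|1_{G_\lambda}(\mathbf f^\top a^\lambda-f)\|^2\le C\lambda^s,\qquad E\int\min(h_\lambda,m)\,dQ\le C\lambda^{-1/\bar b}. \tag{7}
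$$

In particular, $EQ(G_\lambda^c)\le C\lambda^{-1/\bar b}/L$.

*Proof.* Since $\hat T\succeq\hat T_0$, we have $|a^\lambda|^2\le h_\lambda/m$. This gives the first bound in (6).

Condition on the first $m$ points. Apply Lemma A.1 with $t=1$ to the vectors $1_{G_\lambda}(W_i)(\hat T_0+\lambda)^{-1/2}\phi_i$, $i>m$, whose squared norms are at most $L$. Outside a negligible event, for all grid values,

$$
\int_{G_\lambda}\phi\otimes\phi\,dQ\preceq2(\hat T+\lambda).
$$

Call this event $\mathcal E$. On it, $\|1_{G_\lambda}y^\top a^\lambda\|^2\le2|y|^2/m$. Summing over the grid completes (6).

Let $g$ nearly attain the infimum in (3). Smoothing its values gives the error $-\lambda(\hat T+\lambda)^{-1}g$. On $\mathcal E$, this error has squared norm at most $2\lambda\|g\|_{\mathcal H_k}^2$ over $G_\lambda$. Smoothing $f-g$ contributes at most $C\|f-g\|^2$ in expectation. This proves the first part of (7).

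For the second part, draw a fresh $W_0$ and let $T_+=\hat T_0+\phi_0\otimes\phi_0/m$. The Sherman–Morrison formula gives

$$
\min\{h_\lambda(W_0),m\}\le2\langle\phi_0,(T_++\lambda)^{-1}\phi_0\rangle.
$$

By exchangeability, the expectation is at most $2E\operatorname{tr}T_+(T_++\lambda)^{-1}$. Now use (4). ∎

**Definition A.1 (Order of an error).** A random function $U$ has *order $s$* if $U=B+Z$, with $B$ and $Z$ bounded, and

$$
E\|B\|^2\lesssim L^{-s},\qquad E\|Z\|^2\lesssim v,\qquad E\langle h,Z\rangle^2\lesssim\|h\|^2/n\quad\text{for every fixed }h.
$$

It is *localized with decay $\bar b$* if, in addition, for every $q\in[1/n,1]$ and every bounded random $h$ with $E\|h\|^2\le q$,

$$
(E\|hB\|_1)^2\lesssim\begin{cases}q(Lq)^{-\bar bs},&\bar bs\le1,\\ L^{-1-s+1/\bar b},&\bar bs>1.\end{cases} \tag{8}
$$

Both properties are preserved by addition, and by multiplication with a bounded random function independent of $(B,Z)$.

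**Lemma A.3 (Nuisance estimators).** There are bounded estimators, each using $O(\log n)$ folds, with the following properties.

1. The errors for $\gamma_0,\zeta_0,\alpha_0$ have orders $c_\gamma,c_\rho,c_\pi$, and are localized with decays $b,b,b_1$.
2. The error for $\omega_0$ has order $c_\gamma c_\mu$. In ME, there are estimators of $f_1,f_2,\alpha_0$ with errors of order $c_\rho c_\mu$.
3. Consider any function above, with order $s$ and decay $\bar b$. For those in part 2, suppose $\bar b=b=b_1$. If $\bar b\ge1+\bar bs$, there is a *pilot* estimator with mean squared error $o(q_s)$, where $q_s=v^{-2}n^{-\bar bs/(1+\bar bs)}$.

Each order may be replaced by a smaller positive number.

*Proof.* We proceed in four steps.

*Direct regressions.* Let $f$ be $\gamma_0$, $\rho_0$ or $\pi_0$. Apply the weights $a$ to the responses, and clip the result to the known range of $f$ enlarged by $\epsilon/2$. Before clipping, the error on $\mathcal E$ is $B_0+Z_0$. Here $B_0=\mathbf f^\top a-f$ and $Z_0=1_{\mathcal E}a^\top\varepsilon$, with residuals $\varepsilon_i$ that are conditionally independent, centered and bounded.

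By (6), $Z_0$ satisfies both moment bounds required of $Z$. By Hoeffding's inequality, the event $|Z_0(w)|>\epsilon/2$ is negligible, uniformly in $w$, and so is its contribution to $EZ_0(w)^2$. Hence $Z=Z_01_{|Z_0|\le\epsilon/2}$ satisfies the same bounds. Let $B$ be the clipped error minus $Z$. Then $B$ is bounded. On $\mathcal E\cap\{|Z_0|\le\epsilon/2\}$ we have $|B|\le|B_0|$, because clipping is a contraction that fixes $f+Z_0$.

Summing (7) over the grid gives $E\|B\|^2\lesssim L^{-s}$. Except for the last grid value, the set on which $\lambda_j$ is selected lies in $G_{\lambda_j}\cap G^c_{\lambda_{j+1}}$. Cauchy–Schwarz on each such set gives, up to negligible terms,

$$
E\|hB\|_1\le C\sum_j\{\lambda_j^s\min(q,\lambda_j^{-1/\bar b}/L)\}^{1/2}.
$$

If $\bar bs\le1$, use $\min(x,y)\le x^{1-\bar bs}y^{\bar bs}$. Otherwise use $\lambda_j\le1/L$. This proves (8).

*Reciprocals.* Take independent copies $\tilde\pi_1,\dots,\tilde\pi_J$, with $J=\lceil2\epsilon^{-1}\log n\rceil$. Set $\tilde\alpha=\sum_{j=0}^J\prod_{l\le j}(1-\tilde\pi_l)$. Telescoping gives

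$$
\tilde\alpha-\alpha_0=\sum_{l=1}^J(\pi_0-\tilde\pi_l)H_l+O(n^{-2}),\qquad H_l=\prod_{i<l}(1-\tilde\pi_i)\sum_{j=l}^J(1-\pi_0)^{j-l}.
$$

Each $H_l$ is independent of fold $l$ and bounded by $\epsilon^{-1}(1-\epsilon/2)^{l-1}$. Boundedness, order and localization are therefore preserved. The same construction handles $\zeta_0$.

*Sequential integrals.* Let $(f,F)$ be as in Proposition 4.1, with $f=\gamma_0$ or $\rho_0$. Let $\hat f=f+B_0+a'^\top\varepsilon$ be the unclipped direct estimator. On a new fold from the arm $S_j=1$, compute weights $a(x)$ from the $X_i$ using the kernel $\bar k$. The error of $\sum_ia_i(x)\hat f(W_i)$ is

$$
\Big\{\sum_ia_iF(X_i)-F\Big\}+\sum_ia_iB_0(W_i)+\sum_ia_i\{f(W_i)-F(X_i)\}+a^\top A\varepsilon,
$$

where $A_{il}=a_l'(W_i)$. On the good events, the first two terms have expected squared norm $\lesssim L^{-cc_\mu}$, by (6), (7) and Proposition 4.1. Given the $X_i$, the third term is a weighted sum of independent, centered, bounded variables, with weights satisfying (6).

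For the fourth term, apply (5) to the vectors $a'(W_i)$. It gives $\|A\|\lesssim1$ outside a negligible event that does not depend on $\varepsilon$. Thus the weights $A^\top a$ also satisfy (6).

Clip as before, with $Z_0$ equal to the sum of the last two terms, each restricted to its good event. This handles $\omega_0$, $f_1$ and $1-f_2$. For $\alpha_0=1+f_1/f_2$, apply the reciprocal construction to $f_2$ and multiply by an independent estimator of $f_1$.

*Pilots.* Use the weights $1_{G_\lambda}a^\lambda$ at a grid value $\lambda\asymp n^{-\bar b/(1+\bar bs)}\le1/n$, then clip. By (7) and $|a^\lambda|^2\le h_\lambda/m$, the mean squared error is

$$
\lesssim\lambda^s+\lambda^{-1/\bar b}/L\lesssim vq_s.
$$

For a sequential integral, use a direct pilot for $f$, with the same $s$, as the response. By (6), its squared error grows by at most a logarithmic factor. Pilots for $\alpha_0$ and $\zeta_0$ follow by Lipschitz transformations. ∎

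For a pair of exponents $s\le t$, with $e=e_{\bar b}(s,t)$, we distinguish three cases:

- **(A)** $e=s+t$.
- **(B)** $e>s+t$ and $\bar bt>1$. Then $e>1$.
- **(C)** $e>s+t$ and $\bar bt\le1$. Then $e\le1$ and $\bar b>1+\bar bs$.

Write $\tau_n(e)$ for a deterministic sequence that is $n^{-e/2+o(1)}$ if $e\le1$, and $o(n^{-1/2})$ if $e>1$.

**Lemma A.4 (Products of errors).** Let $U,U'$ be errors from separate folds, with $U'$ of order $t$. In cases (A) and (B), let $U$ have order $s$. In case (C), let $U$ be a pilot error. In (B) and (C), suppose also that $U'$ is localized. Then $UU'=B^*+Z^*$, with $Z^*$ bounded and

$$
E\|B^*\|_1\le\tau_n(e),\qquad E\langle h,Z^*\rangle^2\lesssim\min(\|h\|^2,v\|h\|_\infty^2)/n. \tag{9}
$$

*Proof.* In (A), take $B^*=BB'$ and $Z^*=UZ'+ZB'$. Cauchy–Schwarz bounds $B^*$.

In (B) and (C), take $B^*=UB'$ and $Z^*=UZ'$, and apply (8) with $q=1$ and $q=q_s$ respectively. In (C),

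$$
q_s(Lq_s)^{-\bar bt}=n^{-\bar b(s+t)/(1+\bar bs)+o(1)}=n^{-e+o(1)}. \tag{10}
$$

To bound $Z^*$, condition on the factor multiplying $Z$ or $Z'$. That factor is independent and bounded, and its expected squared norm is $\lesssim v$. ∎

### A.2 Lemmas for balancing

Lemma A.3 does not give localization for sequential integrals. The next two lemmas replace it. Define $\mathrm{Rad}(\mathcal G)=E\sup_{g\in\mathcal G}|\langle\sigma,g\rangle_N|$, where the $\sigma_i$ are independent random signs.

**Lemma A.5 (Sequential balancing).** Let $(V_i,S_i)$, $i\le N$, be independent pairs, with $|V_i|\le C_0$ and $S_i$ Bernoulli with mean $p_i\ge\epsilon$. Put $u_i^*=EV_i/p_i$. Suppose we are given $q>0$, a vector $\tilde u$ with $\|\tilde u-u^*\|_N^2\le q$, and a bounded set $\mathcal G\subset\mathbb R^N$. Let $\mathcal R=\mathrm{Rad}(\mathcal G)+1/N$.

One can choose $|u_i|\le C_0/\epsilon$, using only these inputs and the first $i-1$ pairs, so that $\xi_i=V_i-S_iu_i$ satisfies

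$$
E\sup_{g\in\mathcal G}|\langle\xi,g\rangle_N|\le C\mathcal R,\qquad E\|u-u^*\|_N^2\le Cq.
$$

Moreover, $E|\langle\xi,h\rangle_N|\le C(q^{1/2}+N^{-1/2})\|h\|_N$ for every fixed $h$.

*Proof.* Replace $\mathcal G$ by $\mathcal G\cup-\mathcal G$, and put $H=C_0+C_0/\epsilon$. Define

$$
F_i(y)=E_\sigma\sup_g\Big(\sum_{j<i}\xi_jg_j+yg_i+H\sum_{j>i}\sigma_jg_j\Big),\qquad z_i=\frac{F_i(H)-F_i(-H)}{2H}.
$$

By convexity, $F_i(\xi_i)\le\{F_i(H)+F_i(-H)\}/2+z_i\xi_i$. The average on the right equals $F_{i-1}(\xi_{i-1})$ for $i>1$, and $NH\,\mathrm{Rad}(\mathcal G)$ for $i=1$. Therefore

$$
\sup_g\langle\xi,g\rangle_N\le H\mathcal R+\langle z,\xi\rangle_N.
$$

Put $\kappa=q/\mathcal R$. Let $u_i$ be the projection of $\tilde u_i+\kappa z_i$ onto $[-C_0/\epsilon,C_0/\epsilon]$. This interval contains $u_i^*$, so

$$
\kappa z_i(u_i^*-u_i)\le(u_i-\tilde u_i)(u_i^*-u_i)\le\tfrac12(u_i^*-\tilde u_i)^2-\tfrac12(u_i^*-u_i)^2.
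$$

Given the past, $\xi_i$ has mean $p_i(u_i^*-u_i)$. Taking expectations,

$$
E\sup_g\langle\xi,g\rangle_N+\frac{\epsilon}{2\kappa}E\|u-u^*\|_N^2\le(H+\tfrac12)\mathcal R.
$$

Both terms on the left are nonnegative, which proves the first two claims. For the last, split $\xi_i$ into its conditional mean and a bounded martingale difference. ∎

**Lemma A.6 (Balancing a sequential integral).** Let $(g_0,t)$ be $(\omega_0,c_\gamma c_\mu)$ or, in ME, $(\alpha_0,c_\rho c_\mu)$. Suppose $(s,t)$ is in case (B) or (C), with $\bar b=b_1$. Set $q=v^{1/2}$ in (B) and $q=q_s$ in (C).

There are a bounded consistent estimator $\tilde g$ and a set $\mathcal G$, computed from their own folds and the evaluation covariates $X_i$, with the following property. Apply Lemma A.5 conditionally on all folds and the $X_i$. If its hypotheses hold with probability tending to one, then

$$
\langle\xi,g_0-\tilde g\rangle_N=O_p\{\tau_n(e)\}.
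$$

*Proof.* Write $g_0=\Phi(f)$, where $f=\omega_0$ or $f=(f_1,f_2)$. By clipping its arguments, we may take $\Phi$ bounded and Lipschitz. Let $\tilde g=\Phi(\tilde f)$, with $\tilde f$ from Lemma A.3(2).

Let $K$ be the Gram matrix of $\bar k$ divided by $N$. Let $\Pi_l$ project onto its first $l-1$ eigenvectors. For dyadic $l\le N$, put $\lambda^{(l)}=(l/\log^2n)^{-b_1}$. Each coordinate $f_j$ satisfies

$$
E\langle f_j,\lambda(K+\lambda)^{-1}f_j\rangle_N=E\inf_g\left(\|f_j-g\|_N^2+\lambda\|g\|_{\bar k}^2\right)\le C\lambda^t.
$$

Apply Markov's inequality to this bound and to (4). With probability $1-O(1/\log n)$, for all dyadic $l$, the quadratic form at $\lambda^{(l)}$ is at most $(\lambda^{(l)})^t\log^2n$, and $\operatorname{tr}K(K+\lambda^{(l)})^{-1}<l/2$. The trace bound forces the $l$th eigenvalue below $\lambda^{(l)}$. Hence

$$
\|(I-\Pi_l)f_j\|_N^2\le d_l^2:=2(\lambda^{(l)})^t\log^2n\lesssim l^{-b_1t}.
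$$

Let $\mathcal F$ be the set of vectors satisfying these inequalities.

We use two facts. First, the projection of $\sigma$ onto eigenvectors $l,\dots,2l-1$ has expected norm at most $(l/N)^{1/2}$. Second, the vector contraction inequality (Maurer, 2016) states that

$$
E\sup_{f'}\sum_i\sigma_i\Phi(f'_i)\le\sqrt2\,\mathrm{Lip}(\Phi)\,E\sup_{f'}\sum_{i,j}\sigma_{ij}f'_{ij}.
$$

Inserting absolute values into the normalized supremum costs a factor of two and a term $N^{-1/2}\|g\|_N$, for any one $g\in\mathcal G$.

In case (B), take

$$
\mathcal G=\{\Phi(f')-\tilde g:\ f_j'\in\mathcal F,\ \|f_j'-\tilde f_j\|_N^2\le q\},
$$

or $\{0\}$ if this set is empty. It contains $g_0-\tilde g$ with probability tending to one. On that event, each $f_j'-f_j$ has norm at most $2\min(d_l,q^{1/2})$ in block $l$. Thus

$$
\mathrm{Rad}(\mathcal G)\lesssim(q/n)^{1/2}+\sum_l(l/n)^{1/2}\min(d_l,q^{1/2})\lesssim n^{-1/2}q^{\{1-1/(b_1t)\}/2},
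$$

which is $o(n^{-1/2})$.

In case (C), choose a dyadic $l^*\asymp nq$ and take $\mathcal G=\{\Phi(\Pi_{l^*}f')-\tilde g:f_j'\in\mathcal F\}$. Then

$$
\mathrm{Rad}(\mathcal G)\lesssim n^{-1/2}+\sum_{l<l^*}(l/n)^{1/2}d_l\lesssim q^{1/2}(nq)^{-b_1t/2}.
$$

The remainder $\Phi(f)-\Phi(\Pi_{l^*}f)$ has norm at most $Cd_{l^*}$. By the last claim of Lemma A.5, it contributes the same order. The calculation in (10) finishes the proof. ∎

### A.3 Main results

*Proof of Theorems 5.1 and 5.3.* We show that

$$
\hat\theta=\mathbb P\psi_0+O_p\{\tau_n(\beta)\}.
$$

This suffices, because $\mathbb P\psi_0$ differs from the full-sample mean by $o_p(n^{-1/2})$. Case (C) arises only when $\beta\le1$. There $b=b_1$ by hypothesis, so all pilots are available.

**Step 1: the pair $(\gamma_0,\zeta_0)$.** Choose $\tilde\gamma,\tilde\zeta$ as in Lemma A.4, using Lemma A.3(1) and (3). For an estimator $\tilde\omega$, put

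$$
\ell=S_1(\tilde\gamma-\tilde\omega)+S_2\tilde\zeta(Y-\tilde\gamma).
$$

Since $E(S_2\zeta_0|W)=E(S_1|W)$, we have, given the folds,

$$
E(\ell|X)=\pi_0(\omega_0-\tilde\omega)+r,\qquad r=-E\{S_2(\tilde\zeta-\zeta_0)(\tilde\gamma-\gamma_0)|X\}.
$$

Conditional expectation preserves (9). So $r=r_B+r_Z$, with $r_B,r_Z$ satisfying those bounds, and $E\|r\|^2\lesssim v$.

Let $\tilde\omega,\tilde\alpha$ be bounded, mean square consistent, and computed on other folds. Then $\|\tilde\omega+\tilde\alpha\ell-\psi_0\|=o_p(1)$, and $\langle\tilde\alpha,r\rangle=O_p\{\tau_n(\beta)\}$ by (9). Conditional Chebyshev gives

$$
\mathbb P(\tilde\omega+\tilde\alpha\ell)=\mathbb P\psi_0-\int\pi_0(\tilde\alpha-\alpha_0)(\tilde\omega-\omega_0)\,dP+O_p\{\tau_n(\beta)\}. \tag{11}
$$

The sample variance of these summands is consistent for $\operatorname{var}\psi_0$.

From now on, $s\le t$ are the ordered values of $(c_\gamma c_\mu,c_\pi^*)$, and $\bar b=b_1$.

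**Step 2: case (A), or $t=c_\pi$.** Lemma A.3 supplies $\tilde\omega,\tilde\alpha$ satisfying the hypotheses of Lemma A.4. That lemma bounds the integral in (11). Take $\hat\theta=\mathbb P(\tilde\omega+\tilde\alpha\ell)$.

**Step 3: cases (B) and (C) with $t=c_\gamma c_\mu$.** Apply Lemmas A.5 and A.6 with

$$
V_i=1,\qquad S_i=S_{1i},\qquad g_0=\omega_0,\qquad\tilde\omega=\tilde g.
$$

Then $u^*=\alpha_0$. For $\tilde u$, use an estimator of $\alpha_0$ of order $s$ in (B), and a pilot in (C). Its mean squared error is $o(q)$, as required.

Set $\hat\theta=\mathbb P(\tilde\omega+u\ell)$. Let $\ell_0$ be $\ell$ with $\omega_0$ in place of $\tilde\omega$. Then

$$
\hat\theta=\mathbb P(\omega_0+\alpha_0\ell_0)-\langle\xi,\omega_0-\tilde\omega\rangle_N+\langle u-\alpha_0,\ell_0-r\rangle_N+\langle u-\alpha_0,r_B\rangle_N+\langle u-\alpha_0,r_Z\rangle_N.
$$

The first term is covered by (11) and the second by Lemma A.6. The third is a martingale average of order $O_p\{(q/n)^{1/2}\}$. The fourth has expected absolute value at most $CE\|r_B\|_1$, because $u$ is bounded.

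For the fifth, note that $u$ does not depend on the folds of Step 1. Regard $r_Z(X_i)$ as a vector in the $\mathbb L^2$ space of those folds. These vectors are i.i.d. and bounded, and by (9) their second moment operator has norm $\lesssim1/n$. By (5), their Gram matrix has norm $\lesssim1$ outside a negligible event. Integrating over those folds, the fifth term has second moment $\lesssim\|u-\alpha_0\|_N^2/n$. It is therefore $o_p(n^{-1/2})$.

**Step 4: cases (B) and (C) in ME with $t=c_\rho c_\mu$.** Let $\tilde\omega$ have order $s=c_\gamma c_\mu$ in (B), and be a pilot in (C). In (C), also run Step 1 with the smaller exponents $(s,t)$ in place of $(c_\gamma,c_\rho)$. Since $b=b_1$, (11) still holds, and $\tilde\gamma$ is now a pilot. In both cases,

$$
E\|\tilde\omega-\omega_0\|^2+E\|r\|^2=o(q).
$$

Apply Lemmas A.5 and A.6 with $V_i=\ell_i$, $S_i=S_{1i}$, $g_0=\alpha_0$ and $\tilde u=0$. This is allowed because $u^*=\omega_0-\tilde\omega+\alpha_0r$. Set

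$$
\hat\theta=\mathbb P(\tilde\omega+u+\tilde g\xi)=\mathbb P(\tilde\omega+\alpha_0\ell)+\langle u,1-S_1\alpha_0\rangle_N-\langle\xi,\alpha_0-\tilde g\rangle_N.
$$

The first term on the right is covered by (11) and the last by Lemma A.6. The middle term is a martingale average of order $O_p\{(q/n)^{1/2}\}$. ∎

## B Lower bound proof

Notation introduced in this appendix is local to it. Fix $\delta>0$ and put $p=n^{-1-\delta}$.

### B.1 Two indistinguishable priors

Consider cells $0,1,\dots,N$, with $N\le1/p$. Cell $0$ has weight $p_0=1$ and mean $u_0=0$. Cell $i\ge1$ has weight $p_i\le p$ and mean $u_i$. An observation is a pair $(I,V)$, where $\mathrm{pr}(I=i)\propto p_i$ and $V|I\sim\mathrm{Bernoulli}(u_I)$. For $0<r\le1/4$, let

$$
F(u)=\frac{u(1+2r)}{1+2ru},\qquad \Sigma=\sum_{i=1}^Np_i\,\big(1,\ u_i,\ F(u_i)\big).
$$

**Lemma B.1 (Hidden heterogeneity).** There are two priors on $(p_i,u_i)_{i\ge1}$ with the following properties.

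1. The two mixture laws of $n$ observations have total variation distance $o(1)$.
2. Under each prior, $\Sigma=E\Sigma+O_p(p^{1/2})$.
3. The first two coordinates of $E\Sigma$ agree. For large $n$, the third coordinates differ by at least $c_\delta Npr$, where $c_\delta>0$.

*Proof.* Fix an integer $K$ with $\delta K>1$. Put $\nu=2np/K$, which tends to zero, and

$$
h_j=2^{-K-1}e^{\nu j}(-1)^{j-1}\binom Kj\frac1j,\qquad j=1,\dots,K.
$$

For large $n$, $|h_j|\le1$. The binomial identities give

$$
\sum_jh_je^{-\nu j}j^k=0\quad(2\le k\le K),\qquad\sum_jjh_j\to2^{-K-1}. \tag{12}
$$

Independently for each cell $i\ge1$, draw $j$ uniformly from $\{1,\dots,K\}$ and set $p_i=pj/K$. With probability $(1\pm h_j)/2$, draw $u_i$ uniformly from $\{1/4,3/4\}$. Otherwise set $u_i=1/2$. The sign distinguishes the two priors.

Independence gives claim 2, since each coordinate has variance at most $Np^2\le p$. The first two means agree because $E(u_i|p_i)=1/2$. On $[0,1]$ we have $F''\le-r$, so

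$$
J_F:=F(1/2)-\{F(1/4)+F(3/4)\}/2\ge r/32.
$$

The third means differ by $NpJ_FK^{-2}\sum_jjh_j$. This proves claim 3.

For claim 1, first observe independent $\mathrm{Poisson}(2np_i)$ numbers of marks from the cells. For a cell $i\ge1$, the two probabilities of a given sequence $z$ of $k$ marks differ by

$$
\frac{\nu^k}{K\,k!}\{\Lambda_1(z)-\Lambda_0(z)\}\sum_jh_je^{-\nu j}j^k.
$$

Here $\Lambda_0$ is the likelihood at $u=1/2$, and $\Lambda_1$ is the average likelihood over $u\in\{1/4,3/4\}$. The difference vanishes for $k\le1$ because then $\Lambda_0=\Lambda_1$. It vanishes for $2\le k\le K$ by (12). Cell $0$ has the same law under both priors. So the total variation distance is at most $N(2np)^{K+1}=o(1)$.

With probability tending to one, the Poisson sample has at least $n$ observations. Given their number and the parameters, these are i.i.d. from the normalized law when put in random order. Keeping the first $n$ proves claim 1. ∎

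### B.2 Main result

*Proof of Theorem 5.2.* We give one construction for each term of (2). The first has $(s,t,\bar b)=(c_\gamma,c_\rho,b)$. The second has $(s,t,\bar b)=(c_\gamma c_\mu,c_\pi^*,b_1)$. Use the one for which $e_{\bar b}(s,t)=\beta$.

**Step 1: scales.** Set

$$
\lambda=p^{\beta/(s+t)},\quad q=\lambda^{\min(s,t)},\quad N=\lfloor q/p\rfloor,\quad g=\tfrac14(\lambda^s/q)^{1/2},\quad r=\tfrac14(\lambda^t/q)^{1/2}.
$$

The definition of $e_{\bar b}$ gives $\lambda\le p$ and $\lambda\le N^{-\bar b}$. Also $g,r\le1/4$ and $q\ge p^{\beta/2}$. Hence $Np\asymp q$ and

$$
Np\,gr\asymp\lambda^{(s+t)/2}=p^{\beta/2}. \tag{13}
$$

**Step 2: geometry.** For any $\sigma\in(0,1/2]$, suitably scaled orthonormal vectors in $\ell^2$ have Gram matrix $(1-\sigma)\mathbf 1\mathbf 1^\top+\sigma I$. On these points, the constant function $1$ has an extension with squared RKHS norm at most $2$. Any function $f$ has an extension with squared norm at most $\sum_if_i^2/\sigma$.

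Place the cells at such points $z_0,\dots,z_N$, with $\sigma=\lambda/(2p)$. In both constructions $\mathrm{pr}(S_1=1)\ge1/4$. Each cell $i\ge1$ therefore has mass at most $4p$ under the measures that define the spectra.

Suppose $f(z_0)=0$ and $|f|\le1$. Then $\|f\|^2\le4q$, and $f$ has squared RKHS norm at most $2q/\lambda$. Hölder's inequality gives $\|f\|_{\mathcal H^c}\le\|f\|^{1-c}\|f\|_{\mathcal H}^c$, so

$$
\|f\|_{\mathcal H^c}^2\le Cq\lambda^{-c}. \tag{14}
$$

In both constructions, $Y\sim\mathrm{Bernoulli}(1/2+gV)$ and $S\sim\mathrm{Bernoulli}(1/2+rV)$, independently given $(I,V)$. Note that $\mathrm{pr}(V=1|S=1,I)=F(u_I)$.

**Step 3: first construction.** Let $X$ be constant and $M=z_I$. In ME, put $S_2=S$. In GF, let $S_1$ be an independent fair coin and put $S_2=S_1S$. Then

$$
\gamma_0=1/2+gF(u_I),\qquad\rho_0=1/2+ru_I,
$$

while $\pi_0$ and the embeddings are constant. Assumption 3.2 follows from (14), because $g^2q\lambda^{-s}=r^2q\lambda^{-t}=1/16$.

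**Step 4: second construction.** Let $X=z_I$, $S_1=S$ and $M=m_V$. Here $m_0,m_1$ are two points as in Step 2, with parameter $\sigma'=\lambda^{c_\mu}/(2q)$. This is at most $1/2$, since $\min(s,t)\le c_\mu$. In GF, let $S_2$ be $S_1$ times an independent fair coin. Then

$$
\gamma_0=\tfrac12+gV,\qquad\pi_0=\tfrac12+ru_I,\qquad\rho_0=\begin{cases}\tfrac12-rV&\text{in ME},\\ \tfrac12&\text{in GF}.\end{cases}
$$

As a function of $W$, the variable $V=1_{M=m_1}$ has squared $\mathbb L^2$ norm at most $4q$. Its squared RKHS norm is at most $2/\sigma'=4q\lambda^{-c_\mu}$. Hence

$$
\|V\|_{\mathcal H^c}^2\le4q\lambda^{-cc_\mu}.
$$

This bounds the norm of $\gamma_0$, because $s=c_\gamma c_\mu$. It bounds the norm of $\rho_0$ in ME, because there $t\ge c_\rho c_\mu$. Since $t\ge c_\pi$, (14) bounds the norm of $\pi_0$.

The embeddings are

$$
\mu_j=\phi(m_0)+\mathrm{pr}(V=1|S_j=1,X)\{\phi(m_1)-\phi(m_0)\},
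$$

and $\|\phi(m_1)-\phi(m_0)\|^2=2\sigma'$. By (14), the second term has squared norm at most $C\sigma'q\lambda^{-c_\mu}\le C$. So Assumption 3.2 holds.

**Step 5: remaining assumptions.** All propensity scores lie in $[1/4,3/4]$, which gives Assumption 3.1.

For each kernel in Assumption 3.3, the integral operator has rank at most $2N+2$ and norm at most one. Remove the constant part of the cell kernel and the block belonging to cell $0$. This removes an operator of rank at most four. What remains is block diagonal over the cells, with norm at most $2\sigma\cdot4p=4\lambda$. Since $\lambda\le N^{-\bar b}$, we obtain $\eta_j\le4^{1+\bar b}j^{-\bar b}$.

In the first construction the covariate kernels have rank one. In the second, $\bar b=b_1\ge b$. So Assumption 3.3 holds in both, and all constructed laws lie in $\mathcal P$ for a radius $R$ that does not depend on $\delta$.

**Step 6: separation.** In the second construction, and in the first for GF,

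$$
\theta_0=\tfrac12+g\,EF(u_I).
$$

In the first construction for ME,

$$
\theta_0=\frac{E\{(1-\rho_0)\gamma_0\}}{E(1-\rho_0)}=\frac12+g\,\frac{EF(u_I)-(1/2+r)Eu_I}{1/2-rEu_I}.
$$

Here $Eu_I=\Sigma_2/(1+\Sigma_1)$ and $EF(u_I)=\Sigma_3/(1+\Sigma_1)$, with $\Sigma_1\le1$. In every case, $\theta_0$ is Lipschitz in $\Sigma$ and affine in $\Sigma_3$ with slope at least $g/2$.

By Lemma B.1 and (13), the two priors concentrate $\theta_0$ within $O_p(p^{1/2})$ of centers that are at least $c_\delta'p^{\beta/2}$ apart. Since $\beta<1$, this separation dominates both $p^{1/2}$ and $n^{-\beta/2-\delta}$.

The data are generated from $(I,V)$ by a channel that does not depend on $(p_i,u_i)$. Their mixture laws therefore have total variation distance $o(1)$. For any estimator, the test that selects the nearer center errs with probability at least $1/2-o(1)$ under one of the priors. When it errs, $|\hat\theta-\theta_0|\ge n^{-\beta/2-\delta}$, except on an event of probability $o(1)$. ∎

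## References

- Bang, H. and Robins, J. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*.
- Bonvini, M., Kennedy, E., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Cover, T. (1965). Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*.
- Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*.
- Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
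- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Jun, K.-S., Cutkosky, A. and Orabona, F. (2019). Kernel truncated randomized ridge regression. *NeurIPS*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*.
- Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Meng, X.-L. and Wong, W. (1996). Simulating ratios of normalizing constants via a simple identity. *Statistica Sinica*.
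- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*.
- Mou, W., Ding, P., Wainwright, M. and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.
- Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. *NeurIPS*.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
- Scharfstein, D., Rotnitzky, A. and Robins, J. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. *JASA*.
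- Singh, R., Xu, L. and Gretton, A. (2021). Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950, version of March 2025.
- Tchetgen Tchetgen, E. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Annals of Statistics*.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. Preprint.
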